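# A Sharp Feedback Threshold for Identifying Linear Non-Gaussian Structural Equation Models from Pairs of Variables When All Moments Are Finite

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise measures of causal direction have been proposed for cyclic linear non-Gaussian models, on the grounds that weak feedback should disturb them little. We determine how much feedback pairwise information can tolerate. The relevant quantity is the spectral radius of the matrix of absolute connection strengths. Among models in which it is below one and the disturbances have all moments, the bivariate marginals jointly determine the connection matrix. No genericity, skewness or kurtosis condition is needed. The constant one is optimal. With the radius arbitrarily close to one, we construct two stable networks without two-cycles whose skeletons and bivariate marginals agree, although some of their connections point in opposite directions. For symmetric disturbances their trivariate marginals agree too. We also study heavy tails. If the disturbances have $r$ moments, for an integer $r\ge1$, pairs suffice among networks whose absolute row sums are below $3^{-1/r}$. Under a moment assumption of order less than one, no bound independent of the dimension suffices.

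**Keywords:** structural equation model, cyclic model, non-Gaussianity, identifiability, independent component analysis

## 1. Introduction

Non-Gaussian disturbances make linear acyclic structural equation models (SEMs) identifiable (Shimizu et al., 2006). The reason is that the joint distribution determines the mixing matrix of independent component analysis (ICA), up to the order and scale of its columns (Comon, 1994; Eriksson and Koivunen, 2004). The same fact identifies cyclic models up to a finite equivalence class (Lacerda et al., 2008).

Hyvärinen and Smith (2013) developed likelihood ratios that examine only two variables at a time. In their Section 4, they showed that a stable cyclic model with coefficients of modulus less than one is identifiable from its joint distribution. They proposed to orient its connections by pairwise measures, provided that there are no two-cycles. Their justification was that weak feedback should have little effect on a pair, and they doubted that exact convergence could be shown in general.

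This raises a question that does not depend on the choice of measure: how strong can the feedback be before the bivariate distributions cease to determine the network?

Later work has addressed related questions. Huang et al. (2020) gave conditions for identifying linear non-Gaussian models from data sets that contain different subsets of the variables. The closest result we know for cyclic models is that of Drton et al. (2025). They recover graphs whose cycles are disjoint, up to equivalence and for generic parameters, from second and third moments, including moments of triples.

In this paper, we answer the question for arbitrary graphs. Let $B$ be the connection matrix, $|B|$ its entrywise absolute value, and $\rho$ the spectral radius. For disturbances with all moments, we prove that pairs identify the class $\rho(|B|)<1$. This class contains every stable model with disjoint cycles. We then show that the bound cannot be raised to $1+\varepsilon$, even for stable networks with small coefficients, no two-cycles and a known skeleton. Both results concern the information in the population distributions, and we do not propose an estimator.

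Section 2 defines the problem. Section 3 proves identifiability below the threshold, and Section 4 constructs the networks above it. Section 5 examines the moment assumption, and Section 6 concludes.

## 2. Pairwise Information in Cyclic Models

In this section, we define the model, explain why the pairs must be pooled, and list the classical results we use.

### 2.1 Problem Definition

We observe $n\ge2$ variables satisfying

$$x=Bx+e,\qquad\text{that is,}\qquad x=Ae,\quad A=(I-B)^{-1}. \tag{1}$$

The matrix $B$ has zero diagonal, and $b_{ij}\neq0$ means $x_j\to x_i$. The disturbances $e_i$ are independent and non-Gaussian, where constants count as Gaussian. The model is *stable* if $\rho(B)<1$. Its *skeleton* is its graph with the directions removed. We write $\|B\|=\max_i\sum_j|b_{ij}|$, so that

$$\rho(B)\le\rho(|B|)\le\|B\|.$$

Two random vectors are *pairwise equivalent* if $(x_i,x_j)$ and $(\tilde x_i,\tilde x_j)$ have the same law for all $i,j$. We say that *pairs identify* a class of models if any two pairwise equivalent members have the same $B$.

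The condition $\rho(|B|)<1$ says that the sums of effects over all walks converge absolutely. It is the directed analogue of the walk-summability of Malioutov et al. (2006), and it does not depend on the units of the variables. It holds for all acyclic models, all stable models with non-negative coefficients, and all stable models with disjoint cycles, because in each case $\rho(|B|)=\rho(B)$.

### 2.2 Why a Single Pair Is Not Enough

For any $0<c<1$, consider the ring

$$x_2=c^2x_1+e_2,\qquad x_3=cx_2+e_3,\qquad x_1=cx_3+e_1,$$

and give $e_2$ the law of $e_1+ce_3$. Since $x_1=c^2x_2+(e_1+ce_3)$, the pair $(x_1,x_2)$ is exchangeable. Swapping the labels 1 and 2 therefore reverses the connection between them without changing the law of the pair.

Thus no rule that orients a connection from its own pair is always correct, however weak the feedback. A positive result must combine different pairs.

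### 2.3 Classical Results

The following facts can be found in Kagan et al. (1973).

* **Cramér's theorem.** If a sum of independent variables is Gaussian, then so is each summand.
* **Marcinkiewicz's theorem.** If the logarithm of a characteristic function is a polynomial near zero, then the law is Gaussian.
* **Separation of directions.** Suppose $\sum_{l=1}^kf_l(a_ls+b_lt)=0$ near the origin, where the $f_l$ are continuous and the linear forms are non-zero and pairwise non-proportional. Then each $f_l$ is, near zero, a polynomial of degree at most $k$.

We also use **Hadamard's theorem** that an entire function of finite order without zeros is the exponential of a polynomial.

Finally, we use the **alternative of Stiemke (1915)**. For a matrix $\Gamma$, either $\Gamma w=0$ has a solution with all entries positive, or some linear combination of the rows of $\Gamma$ is non-negative and non-zero. This holds over every ordered field, since it follows from Fourier–Motzkin elimination.

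## 3. Identification Below the Threshold

In this section, we prove that pairs suffice when $\rho(|B|)<1$.

The idea is that in cumulants of very high order, some observed variable is dominated by one disturbance. The pairs containing that variable should then reveal a whole column of $A$. The difficulty is that cumulants have signs, so several disturbances of a competing model might imitate one by cancellation. Section 3.1 provides the dominance, and Section 3.2 lets us replace the cumulants by positive weights.

### 3.1 Dominance in the Mixing Matrix

Call a square matrix $A$ *dominant* if

$$\prod_i|a_{ii}|>\prod_i|a_{i\pi(i)}|\quad\text{for every permutation }\pi\ne\mathrm{id}.$$

Up to the order of the columns, this is strong regularity in the sense of max-algebra (Butkovič, 2010). The columns of such a matrix are non-zero and pairwise non-parallel. Both parts of the next lemma are standard, and the first goes back to Ostrowski (1952).

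**Lemma 1** *(a) If $\rho(|B|)<1$, then $A=(I-B)^{-1}$ is dominant.*

*(b) If $A$ is dominant and $c_1,\dots,c_n\ge0$ are not all zero, then there is an $i$ with $|a_{ii}|c_i>|a_{ij}|c_j$ for all $j\ne i$.*

**Proof** (a) The vector $d=\sum_{k\ge0}|B|^k\mathbf 1$ is positive and satisfies $|B|d=d-\mathbf 1$. Fix $j$ and put $\mu=\max_k|a_{kj}|/d_k>0$. For $i\ne j$ we have $a_{ij}=\sum_kb_{ik}a_{kj}$, and so $|a_{ij}|<\mu d_i$. Hence the maximum is attained only at $k=j$. Multiplying over the columns proves dominance.

(b) Otherwise, every $i$ with $c_i>0$ has a successor $j\neq i$ with $|a_{ij}|c_j\ge|a_{ii}|c_i>0$. Following successors leads to a cycle. When we multiply the inequalities around it, the $c_i$ cancel, and dominance is contradicted. ∎

### 3.2 A Positivity Property of Cumulants

Let $\mathcal R$ be the ring of finite sums

$$p(r)=\sum_kc_k\lambda_k^r$$

with integer coefficients $c_k$ and distinct bases $\lambda_k>0$. Call $p$ positive if $p(r)>0$ for all large $r$, which means that the term with the largest base has a positive coefficient. This makes $\mathcal R$ an ordered integral domain, and its field of fractions $\mathcal F$ an ordered field. Every positive $w\in\mathcal F$ satisfies $w(r)\sim c\lambda^r$ for some $c,\lambda>0$. We call $\lambda$ its *growth rate*.

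Write $\kappa_r$ for the cumulant of order $r$. The next lemma extends the theorem of Marcinkiewicz (1939) on identically distributed linear forms to several different laws. Its proof follows the classical route through moment growth and zeros.

**Lemma 2** *Let $y_1,\dots,y_M$ have all moments, and let $p_1,\dots,p_M\in\mathcal R$ be positive. If*

$$\sum_lp_l(r)\,\kappa_r(y_l)=0 \tag{2}$$

*for all large even $r$, then every $y_l$ is Gaussian.*

**Proof** We make three reductions. First, replace each $y_l$ by the difference of two independent copies. This doubles the even cumulants and removes the odd ones, and by Cramér's theorem it is enough to treat the new variables. Second, multiply all the $p_l$ by the positive element $\prod_{k=1}^{r_0}(2^r-2^k)$, with $r_0$ large. Now (2) holds for every $r\ge1$. Third, rescale each $y_l$ so that the largest base in $p_l$ becomes one.

Move the terms with negative coefficients to the right side of (2). The coefficients are integers, so each side is the cumulant of a sum of independent, rescaled copies of the $y_l$. We obtain two variables with the same moments,

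$$Y+Y'\qquad\text{and}\qquad Z=\sum_{k=1}^N\theta_kz_k.$$

Here $Y$ is the sum of one unscaled copy of each $y_l$, and $Y'$ collects the other terms on the left. Each $z_k$ is a copy of some $y_{l(k)}$, and $0<\theta_k<1$. If $N=0$, all the $y_l$ vanish. Otherwise put $\theta=\max_k\theta_k<1$.

Let $g_r=E\{Y^r\}/r!\ge0$. All the variables are symmetric, so

$$0\le E\{y_l^r\}\le E\{Y^r\}\le E\{(Y+Y')^r\}=E\{Z^r\}.$$

Expanding $Z^r$ gives

$$g_r\le\theta^r\sum_{r_1+\dots+r_N=r}g_{r_1}\cdots g_{r_N}. \tag{3}$$

Suppose that $g_r^{1/r}$ were unbounded. Then infinitely many $r$ would satisfy $g_r>0$ and $g_k\le g_r^{k/r}$ for all $k\le r$. For these $r$, (3) gives $1\le\theta^r(r+1)^N$, which is impossible for large $r$. Thus $G(z)=\sum_rg_rz^r$ has a positive radius of convergence.

By (3), $G(t)\le G(\theta t)^N$ for $t\ge0$. Hence the radius is infinite, and $\log G(\theta^{-k})\le N^k\log G(1)$ for all $k\ge0$. So $G$ has finite order. The functions $G_l(z)=E\{\exp(zy_l)\}$ are bounded in modulus by $G(|z|)$, and are therefore also entire of finite order. Equality of moments now gives

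$$E\{\exp(zY')\}\prod_lG_l(z)=\prod_kG_{l(k)}(\theta_kz),\qquad z\in\mathbb C.$$

If any $G_l$ had a zero, we could choose a zero $z_0\ne0$ of least modulus among all the $G_l$. The left side would vanish at $z_0$ and the right side would not. So there are no zeros, and the theorems of Hadamard and Marcinkiewicz finish the proof. ∎

### 3.3 Identification of the Mixing Matrix

We first prove a result about ICA. The competing model may have any number of sources and any mixing coefficients.

**Theorem 3** *Let*

$$x=\sum_{j=1}^na_je_j+g,\qquad\tilde x=\sum_{l=1}^m\tilde a_l\tilde e_l+\tilde g$$

*be random vectors in $\mathbb R^n$. In each model, the columns are non-zero, the sources are independent and non-Gaussian, and the last term is an independent Gaussian vector, possibly zero. Assume that $A=(a_1,\dots,a_n)$ is dominant and that the $e_j$ have all moments. If $x$ and $\tilde x$ are pairwise equivalent, then the $a_j$ and the $\tilde a_l$ define the same set of lines through the origin.*

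**Proof** Each $\tilde e_l$ has all moments, because a non-zero multiple of it is an independent summand of a variable with all moments. List the columns of both models as $v_1,\dots,v_M$, with sources $y_1,\dots,y_M$. Put $\sigma_l=1$ for the first model and $\sigma_l=-1$ for the second.

*Step 1: linear equations.* For $i\ne j$ and $r\ge3$, comparing the cumulants of $t_1x_i+t_2x_j$ in the two models gives

$$\sum_l\sigma_l\kappa_r(y_l)(v_{il}t_1+v_{jl}t_2)^r=0.$$

The $r$th powers of at most $r+1$ non-proportional linear forms in two variables are linearly independent. Hence, for all large even $r$, all $i\ne j$ and every slope $s$,

$$\sum_{l:\ v_{il}\ne0,\ v_{jl}=sv_{il}}\sigma_l|v_{il}|^r\kappa_r(y_l)=0. \tag{4}$$

Only finitely many of these sums are non-empty. Their coefficients $\sigma_l|v_{il}|^r$ form a matrix $\Gamma$ over $\mathcal R$.

*Step 2: positive weights.* Suppose that a combination of the rows of $\Gamma$ over $\mathcal F$ were non-negative and non-zero. Multiply it by a positive common denominator of its coefficients. Then (4) gives a relation of the form (2) for a non-empty set of sources, contrary to Lemma 2. By Stiemke's alternative, there are therefore positive $w_1,\dots,w_M\in\mathcal F$ that satisfy (4) in place of the cumulants.

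For each line $L$ containing a column, choose a spanning vector $v_L$. On the line $L_j$ through $a_j$, choose $a_j$ itself. Write $v_l=t_lv_L$ for the columns on $L$, and define the net weight

$$\omega_L=\sum_{l:\ v_l\in L}\sigma_l|t_l|^rw_l\in\mathcal F.$$

The equations become

$$\sum_{L:\ v_{iL}\neq0,\ v_{jL}=sv_{iL}}|v_{iL}|^r\omega_L=0. \tag{5}$$

A line used by only one model has non-zero net weight. It thus suffices to show that every $\omega_L$ is zero.

*Step 3: the net weights vanish.* Every line occurs in some equation (5). So if the net weights are not all zero, one of them is positive. This can happen only on $L_1,\dots,L_n$. Let $c_j$ be the growth rate of $\omega_{L_j}$ if that weight is positive, and let $c_j=0$ otherwise. Choose $i$ by Lemma 1(b).

For the lines with $v_{iL}\ne0$, put $m_L=|v_{iL}|^r\omega_L$. Let $P$ be the sum of the positive $m_L$ with $L\ne L_i$. By the choice of $i$, we have $m_{L_i}>0$ and $P=o(m_{L_i})$ as $r\to\infty$.

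Now let $m_L<0$. Since $L\ne L_i$, there is a $j\ne i$ with

$$s:=v_{jL}/v_{iL}\ne a_{ji}/a_{ii}.$$

The corresponding equation (5) contains $L$ but not $L_i$, so $|m_L|\le P$.

Thus $m_L=o(m_{L_i})$ for every $L\ne L_i$. But summing (5) over $s$, for any fixed $j\ne i$, gives $\sum_Lm_L=0$. This is a contradiction. ∎

### 3.4 Identification of the Network

The result for SEMs now follows by fixing the order and scale of the columns.

**Theorem 4** *Pairs identify the class of models (1) with $\rho(|B|)<1$ whose disturbances have all moments.*

**Proof** Take two pairwise equivalent members. By Lemma 1(a) and Theorem 3, $\tilde A$ is obtained from $A$ by permuting and rescaling the columns. Both matrices are dominant, and rescaling multiplies all terms of the determinant by the same factor. So the permutation is the identity. Then $I-\tilde B=D(I-B)$ for a diagonal $D$, and comparing diagonals gives $D=I$. ∎

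Since Theorem 3 allows Gaussian terms, the conclusion also holds under independent Gaussian measurement noise of unknown covariance.

## 4. Indistinguishable Networks Above the Threshold

In this section, we show that the constant one in Theorem 4 cannot be increased.

**Theorem 5** *For every $0<\varepsilon<1$, there are connection matrices $B,\tilde B$ of the same size with the following properties.*

*(a) Both are stable and have no self-loops or two-cycles. All their entries have modulus less than $\varepsilon$, and $\|B\|,\|\tilde B\|<1+\varepsilon$.*

*(b) They have the same skeleton, but some connections have opposite directions.*

*(c) If all the disturbances in both models have one common law, then the models are pairwise equivalent. If this law is symmetric about zero, then their trivariate marginals also agree.*

The two networks contain an inhibitory ring of three groups, which runs in opposite directions. We add relay variables whose feedback turns the response of the ring to its own disturbances into a matrix of signs, up to row scaling. The response of the reversed ring becomes the transposed matrix, which pairs cannot distinguish from it. The main task is to do this with little additional input to each ring variable while making both networks stable.

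### 4.1 The Ring

Let $N\ge3$. Let $S$ be a $3\times3$ cyclic permutation matrix and $J$ the $N\times N$ matrix of ones. Put $b=N/(N-1)$ and

$$C=-\frac{1}{N-1}\,S\otimes J,\qquad H=I_3\otimes(2I_N-J)+(S-S^T)\otimes J.$$

The ring has connection matrix $C$, and the reversed ring has $C^T$. The entries of $H$ are $\pm1$.

**Lemma 6** *(a) The matrix $K=H(I-C)$ is invertible and equals $H^T(I-C^T)$.*

*(b) If $e_0$ has independent, identically distributed entries, then $He_0$ and $H^Te_0$ are pairwise equivalent. If the entries are symmetric about zero, then the trivariate marginals also agree.*

**Proof** (a) The matrices $C,C^T,H,H^T$ commute. On vectors summing to zero within each group, $K$ acts as $2I$. On vectors constant within each group, it acts as

$$\big[(2-N)I+N(S-S^2)\big](I+bS)=(2-N-Nb)I+b(S+S^2).$$

This matrix is symmetric. Its eigenvalues are $(2-N)(1+b)$ and $2-N-Nb-b$, which are negative. Hence $K$ is invertible, and $K=K^T=H^T(I-C^T)$.

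(b) All rows of $H$ and $H^T$ sum to $2-N$, and $HH^T=H^TH$. For two rows of signs, the numbers of columns showing each of the four patterns are determined by the length, the two row sums and the inner product. These counts determine the law of the pair.

For three rows and symmetric disturbances, change the signs of columns so that the first row is positive. The four pattern counts are then determined by the length and the three inner products. ∎

### 4.2 The Feedback Polynomial

We encode the feedback in a matrix polynomial that must serve both rings. This is a problem of simultaneous stabilization (Vidyasagar and Viswanadham, 1982), with additional constraints on the coefficients.

**Lemma 7** *Fix $\gamma>1$ and $\tau>0$. For all large $N$, there is a real $3N\times3N$ matrix polynomial $F(\zeta)=I+\sum_{k=2}^{\ell}F_k\zeta^k$ such that, for both $V=C$ and $V=C^T$:*

*(i) $\sum_k\gamma^{-k}\|F_k\|<\tau$;*

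*(ii) $F(1)=(DK)^{-1}$ for an invertible diagonal matrix $D$;*

*(iii) $M_V(\zeta)=(1-\zeta)I+\zeta(I-V)F(\zeta)$ is invertible for $|\zeta|\le1$;*

*(iv) no entry of $(I-V)F_k$ is zero, for $2\le k\le\ell$.*

**Proof** We first achieve (iii) with the scalar polynomial $f(\zeta)=1+\eta\zeta^3$. The eigenvalues of

$$M_V^0(\zeta)=(1-\zeta)I+\zeta f(\zeta)(I-V)$$

are

$$1-c\zeta+\eta(1-c)\zeta^4, \tag{6}$$

where $c$ is an eigenvalue of $V$. Thus $c=0$ or $c^3=-b^3$. For $c=0$ and $0<\eta<1$, (6) has no zero in the closed unit disc.

Consider next the limiting values with $c^3=-1$. For small $\eta$, (6) has exactly one zero in $|\zeta|\le2$, and this zero satisfies

$$c\zeta=1+\eta(1-c)c^{-4}+O(\eta^2)=1+\eta(1-\bar c)+O(\eta^2).$$

Since $\operatorname{Re}(1-\bar c)\ge1/2$, the zero lies outside the closed unit disc for small $\eta>0$. Fix such an $\eta<\min(1,\tau)$. Because $b\to1$, continuity shows that $M_V^0$ is invertible on the closed disc for all large $N$. Fix such an $N$.

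We next correct the value at $\zeta=1$. Choose a diagonal sign matrix $D_0$ with $\det(D_0K)>0$. The real matrices of positive determinant form a connected group, so we can write

$$(D_0K)^{-1}=(I+E_1)\cdots(I+E_t),\qquad\|E_j\|\le1/2,$$

with real $E_j$. For an integer $\nu\ge1$, define

$$p(\zeta)=\zeta^2\Big(\frac{1+\zeta}{2}\Big)^{\nu},\qquad Q=(I+pE_1)\cdots(I+pE_t),\qquad F=fQ.$$

Then $F=I+O(\zeta^2)$, and (ii) holds with $D=D_0/(1+\eta)$.

On the closed disc, $|p|\le1$ and hence $\|Q^{-1}\|\le2^t$. As $\nu\to\infty$, $Q\to I$ uniformly on the part of the disc outside any neighbourhood of $\zeta=1$. Therefore

$$M_VQ^{-1}-M_V^0=(1-\zeta)(Q^{-1}-I)\longrightarrow0$$

uniformly on the whole closed disc. This gives (iii) for large $\nu$. Cauchy's estimates for $F-fI$ on the circle $|\zeta|=\gamma^{-1/2}$ show that the sum in (i) tends to $\eta\gamma^{-3}<\tau$. So (i) also holds for large $\nu$.

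Finally, fix $\nu$ and a degree bound $\ell\ge3$. Conditions (i) and (iii) are open in $(F_2,\dots,F_\ell)$. On the affine space where $\sum_kF_k$ is fixed, each entry in (iv) is a non-constant affine function. A small generic perturbation within this space gives (iv) and preserves (i)–(iii). ∎

### 4.3 The Two Networks

**Proof of Theorem 5** Take $\gamma=1+\varepsilon/2$, an integer $q>2/\varepsilon$, and $\tau=\varepsilon/(6q)$. Apply Lemma 7 with $N$ so large that $1/(N-1)<\varepsilon/2$.

The variables are a ring vector $y\in\mathbb R^{3N}$ and relay vectors $z_{k,a}\in\mathbb R^{3N}$, for layers $1\le k\le\ell$ and copies $1\le a\le q$. Use the abbreviations $s_0=y$ and $s_k=\sum_az_{k,a}$. The structural equations are

$$z_{k,a}=\frac{\gamma}{q}\,s_{k-1}+e_{k,a},\qquad y=Vy-(I-V)\sum_{k=2}^{\ell}\gamma^{-k}F_ks_k+e_0. \tag{7}$$

The choice $V=C$ defines $B$, and $V=C^T$ defines $\tilde B$.

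*Graphs.* The connections run around the ring, from the ring to layer 1, from each layer to the next, and from layers $k\ge2$ to the ring. There are no self-loops or two-cycles. By (iv), the two graphs differ exactly by the reversal of all $3N^2$ connections within the ring.

*Strengths.* Each coefficient has modulus at most $\max\{1/(N-1),\gamma/q,3\tau\}<\varepsilon$, where we used $\|I-V\|=1+b<3$. A relay row has absolute sum at most $\gamma$. A ring row has absolute sum at most $b+3q\tau<1+\varepsilon$.

*Stability.* Suppose that the connection matrix has an eigenvalue $1/\zeta$ with $0<|\zeta|\le1$. In a corresponding eigenvector, $z_{k,a}=\zeta(\gamma/q)s_{k-1}$. Hence $s_k=(\gamma\zeta)^ky$ and $y\ne0$. The ring rows give

$$y=\zeta Vy-\zeta(I-V)(F(\zeta)-I)y.$$

This says that $M_V(\zeta)y=0$, contrary to (iii).

*Marginals.* In the solution of (7), $s_k=\gamma^ky+u_k$, where $u_k$ is a linear function of the relay disturbances that does not depend on $V$. Substituting gives

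$$y=F(1)^{-1}(I-V)^{-1}e_0-F(1)^{-1}\sum_k\gamma^{-k}F_ku_k.$$

The second term is the same in both models and is independent of $e_0$. By (ii) and Lemma 6(a), the first term is $DHe_0$ in one model and $DH^Te_0$ in the other.

Thus every observed variable is a multiple of one coordinate of $He_0$, respectively $H^Te_0$, plus a function of the relay disturbances. The multiple, the coordinate and the function are the same in both models. Conditioning on the relay disturbances and applying Lemma 6(b) proves (c). ∎

### 4.4 Consequences for Pairwise Methods

Theorems 4 and 5 together give the threshold.

**Corollary 8** *For $\beta>0$, consider the models (1), in all dimensions, with $\rho(|B|)<\beta$ and disturbances having all moments. Pairs identify this class if and only if $\beta\le1$. The same holds if the models must also be stable, have no two-cycles, and have all coefficients of modulus less than one.*

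With logistic disturbances, for example, both networks satisfy the assumptions of Theorem 3 of Hyvärinen and Smith (2013), so their joint distributions distinguish them. Yet their covariance matrices and all their pairwise likelihood ratios coincide in the population. The two-stage method of that paper therefore misses the true graph of at least one of them, whichever pairwise measure it uses. So does any other way of pooling bivariate or trivariate marginals, even if the skeleton is supplied.

This conclusion does not cover methods that regress out many variables, since the residuals involve larger marginals. The networks are also large, and their small coefficients do not imply small correlations.

## 5. Heavy-Tailed Disturbances

In this section, we examine what remains when only some moments are finite. That identities between linear forms can have heavy-tailed non-Gaussian solutions is known from the work of Linnik (see Kagan et al., 1973, Chapter 2). Our two counterexamples use this phenomenon.

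### 5.1 A Bound for Finitely Many Moments

**Theorem 9** *Let $r\ge1$ be an integer. Pairs identify the class of models (1) with $\|B\|<3^{-1/r}$ and $E|e_i|^r<\infty$ for all $i$.*

**Proof** Take two pairwise equivalent members, and let $\beta$ be the larger of their norms. Let $U$ have entries $u_{il}=a_{il}/a_{ll}$ and columns $u_l$, and define $\tilde U$ likewise. As in Theorem 4, it suffices to show that $U=\tilde U$.

Consider a Markov chain that moves from $i$ to $k$ with probability $|b_{ik}|$ and is otherwise killed. We have $u_{ll}=1$, and $u_{il}=\sum_kb_{ik}u_{kl}$ for $i\ne l$. Iterating shows that $|u_{jl}|$ is at most the probability of reaching $l$ from $j$.

Run $r$ independent chains from $j$. The number of other states visited by all of them is at most the smallest of their numbers of moves. Taking expectations gives

$$\sum_{l\ne j}|u_{jl}|^r\le\sum_{k\ge1}\beta^{rk}<\frac12, \tag{8}$$

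and the same holds for $\tilde U$.

Let $\psi_l$ and $\tilde\psi_l$ be the log-characteristic functions of $a_{ll}e_l$ and $\tilde a_{ll}\tilde e_l$. They are $r$ times continuously differentiable near zero. Put

$$(\chi_l,\tilde\chi_l)=\begin{cases}(\psi_l-\tilde\psi_l,\ 0)&\text{if }u_l=\tilde u_l,\\ (\psi_l,\ \tilde\psi_l)&\text{otherwise.}\end{cases}$$

For $i\ne j$, pairwise equivalence gives, near the origin,

$$\sum_l\chi_l(u_{jl}s+u_{il}t)-\sum_l\tilde\chi_l(\tilde u_{jl}s+\tilde u_{il}t)=0. \tag{9}$$

By separation of directions, the terms belonging to any one direction sum to a polynomial of degree at most $2n$ near zero. Choose $\delta>0$ small enough for all these finitely many identities, and define the seminorm

$$[\chi]=\inf_{\deg P\le2n}\ \sup_{|t|\le\delta}|\chi^{(r)}(t)-P(t)|.$$

It satisfies $[\chi(u\,\cdot)]\le|u|^r[\chi]$ for $|u|\le1$. By Marcinkiewicz's theorem, it is positive on every $\psi_l$ and $\tilde\psi_l$.

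Suppose that $U\ne\tilde U$. Then the largest value $\mu$ among the $[\chi_l]$ and $[\tilde\chi_l]$ is positive. Exchanging the models if necessary, assume that $\mu=[\chi_j]$. If $u_j\ne\tilde u_j$, choose $i$ with $u_{ij}\ne\tilde u_{ij}$. Otherwise $\tilde\chi_j=0$, and we choose any $i\ne j$.

In either case, the direction $s+u_{ij}t$ in (9) contains $\chi_j$ and has no contribution from $\tilde\chi_j$. Hence, by (8),

$$\mu\le\mu\sum_{l\ne j}\big(|u_{jl}|^r+|\tilde u_{jl}|^r\big)<\mu,$$

which is a contradiction. ∎

### 5.2 Failure Without a Mean

Theorem 9 gives a bound independent of the dimension as soon as the mean is finite. No moment of lower order does so.

**Theorem 10** *For every $0<\alpha<1$ and $\varepsilon>0$, there are pairwise equivalent models with $B\ne\tilde B$ and $\|B\|,\|\tilde B\|<\varepsilon$, in which every disturbance has characteristic function $\exp(-|t|^\alpha)$.*

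**Proof** Let $\theta=(N-1)^{-1/\alpha}$ and

$$U=\begin{pmatrix}I-\theta^2(J-I)&\theta J\\ \theta J&I-\theta^2(J-I)\end{pmatrix},\qquad D=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$

with $N\times N$ blocks. Since $\alpha<1$, we have $\|U-I\|\to0$ as $N\to\infty$. By symmetry, $U^{-1}$ has a constant diagonal $d$, and $d\to1$.

Put $B=I-U^{-1}/d$ and $\tilde B=DBD$. Their diagonals vanish and their norms tend to zero. They differ because $DUD\ne U$.

The disturbances are symmetric, so $\tilde x$ has the law of $Dx$, and pairs within one group agree. For $i$ and $j$ in different groups, the log-characteristic function of $(x_i,x_j)$ is $-d^\alpha$ times

$$|s+\theta t|^\alpha+|\theta s+t|^\alpha+(N-1)\theta^\alpha\big(|s-\theta t|^\alpha+|\theta s-t|^\alpha\big).$$

As $(N-1)\theta^\alpha=1$, this is even in $t$. So these pairs agree as well. ∎

### 5.3 Competing Models with Latent Variables

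Theorem 3 also excludes competitors with additional sources. For that conclusion, no finite number of moments is enough.

**Theorem 11** *For every integer $r\ge1$, there is a four-variable model (1), with $\|B\|<1$ and finite $r$th moments, that is pairwise equivalent to a linear mixture of seven independent non-Gaussian sources with pairwise non-parallel columns.*

**Proof** Let $\theta=2^{-1/(r+1)}$ and

$$\psi(t)=\int(\cos ty-1)\,h(y)\,dy,\qquad h(y)=(1+|y|)^{-r-2}.$$

This is the log-characteristic function of a compound Poisson law with a finite $r$th moment. So is $\psi_0(t)=3\psi(\theta t)-\psi(t)$, because $\theta^{-1}h(y/\theta)\ge h(y)/2$.

Mix four sources with log-characteristic function $2\psi$ by the $4\times4$ matrix $(1-\theta)I+\theta J$. After rescaling the sources, this is the SEM with all off-diagonal coefficients equal to $\theta/(1+2\theta)$, so $\|B\|<1$. Every pair has log-characteristic function

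$$2\psi(s+\theta t)+2\psi(\theta s+t)+4\psi(\theta(s+t)). \tag{10}$$

For the competitor, take the six columns with two entries equal to $1$ and two equal to $\theta$, each with a source given by $\psi$. To any pair they contribute

$$2\psi(s+\theta t)+2\psi(\theta s+t)+\psi(s+t)+\psi(\theta(s+t)).$$

Adding a column of ones with a source given by $\psi_0$ yields (10). ∎

## 6. Conclusion

We determined how far pairwise information reaches in linear non-Gaussian networks with feedback. For disturbances with all moments, the bivariate marginals identify the class $\rho(|B|)<1$, and the constant cannot be increased. This supports the intuition of Hyvärinen and Smith (2013) about weak feedback, provided that the pairs are pooled and weakness is measured by $\rho(|B|)$. Stability and small individual coefficients are not enough. Table 1 summarizes the results.

| Finite moments | Class of networks | Identified by pairs? | Theorem |
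|---|---|---|---|
| All | $\rho(\lvert B\rvert)<1$ | Yes | 4 |
| All | Stable, no two-cycles, $\lVert B\rVert<1+\varepsilon$ | No, nor by triples | 5 |
| Integer order $r\ge1$ | $\lVert B\rVert<3^{-1/r}$ | Yes | 9 |
| A fixed order below one | $\lVert B\rVert<\varepsilon$ | No | 10 |

Table 1: Identifiability from bivariate marginals. The dimension is unrestricted, and $\varepsilon>0$ is arbitrary.

Three questions remain open. We have not settled the boundary case $\rho(|B|)=1$. We do not know whether finitely many moments suffice in Theorem 4, since the competitor in Theorem 11 lies outside that class. Finally, the proof of Theorem 4 uses cumulants of unbounded order and gives no sample-size bound, so a practical way of pooling the pairs is still to be found.
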